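# Online Kernel Selection without Importance Weights: Lower Bounds and an Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Kernel Selection algorithm of Yang et al. (2012) trains one of $m$ kernel predictors per round and divides each update by the probability of sampling that kernel. Its regret after $T$ rounds is $O(\sqrt T)$. We determine what can be achieved when the sampled predictor makes its ordinary, unweighted update instead. We allow every selection rule that is based on past labels and predictions, with any fixed smoothing parameter $\delta<1$.

For kernel Perceptrons, comparators of norm at most $U\ge2$, adaptive data streams and $T$ sufficiently large relative to $mU^2$, the optimal regret is of order $(mU^2)^{1/4}T^{3/4}$, up to a factor $\sqrt{\ln T}$. The lower bound also covers gradient descent on the hinge loss with any constant step size, and it holds even if all $m$ predictions are revealed after each round. For retrained support vector machines, with loss charged to the sampled predictor, no additive bound is possible. Even on sequences fixed in advance, the best factor in front of the loss of a bounded comparator is exactly $m$.

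## Introduction

A cheap way to choose among $m$ kernels is to keep one online learner per kernel and to train a single learner on each example. Jin, Hoi, and Yang (2010) analyzed such a scheme and obtained a multiplicative mistake bound. The Online Kernel Selection (OKS) algorithm of Yang et al. (2012) improved this to the loss of the best kernel predictor plus $O(\sqrt T)$. Its authors credit the improvement to exponential weights and to an "unbiased trick", which divides losses and gradients by the sampling probability.

Dividing a loss by a probability affects only the rule that selects the kernel. Dividing a gradient by a probability changes the learners, which must now accept weighted examples and take steps of varying size. It is natural to ask whether a better selection rule would make this second change unnecessary. An ordinary Perceptron already has a mistake bound on whatever subsequence it receives, and in stochastic model selection a guarantee of this kind is often enough.

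We show that no selection rule based on past labels and predictions can replace the weights. For Perceptrons an additive bound remains possible, but its optimal order against adaptive streams is $T^{3/4}$, up to a logarithmic factor. This is so even for two linear kernels with four features each. For support vector machines that are retrained on the examples they have received, only a multiplicative bound survives, and the simplest balancing rule has the optimal factor.

## Related Work

Yang et al. (2012) measure loss under the distribution $\mathbf q_t$, before it is mixed with the uniform distribution for sampling. Li and Liao (2022) observed that their analysis gives regret $O(T^{2/3})$ for the predictor that is actually sampled. They improved this to $O(U\sqrt{mT}\ln^{2/3}T)$ for Lipschitz losses, again with importance-weighted gradients. Our Perceptron bounds cover both ways of measuring loss.

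Corral (Agarwal et al. 2017) combines general bandit algorithms and requires them to be stable under importance weighting. Its authors show that a guarantee in isolation does not suffice, using base algorithms whose behavior changes completely under a master. Our learners are standard ones that keep their guarantees on every subsequence. Unweighted updates are used by regret balancing (Pacchiano et al. 2020), which assumes a stochastic environment. The usual bandit lower bound is $\Omega(\sqrt{mT})$ (Auer et al. 2002). We know of no earlier lower bound that grows faster than $\sqrt T$ for selecting among Perceptrons with comparators of bounded norm.

Several of our tools are borrowed. Holding a random sign fixed over a block comes from prediction with delayed feedback (Weinberger and Ordentlich 2002). Here the feedback is immediate, and the delay is produced inside the Perceptron's weight vector. The change of measure follows Auer et al. (2002). The logarithmic barrier was used for bandits by Foster et al. (2016) and for combining algorithms by Agarwal et al. (2017). The last step of our multiplicative lower bound is a search problem of the type studied by Kao et al. (1998).

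Our contributions are (i) a lower bound of order $(mU^2)^{1/4}T^{3/4}$, on adaptive streams, for the unweighted Perceptron and hinge-loss learners of OKS; (ii) a selection rule that matches it for Perceptrons up to $\sqrt{\ln T}$; and (iii) the exact multiplicative factor for retrained support vector machines.

## Online Kernel Selection without Importance Weights

We first fix the model and then state the three results. The proofs are in the appendix.

Let $\kappa_1,\dots,\kappa_m$, with $m\ge2$, be kernels satisfying $\kappa_j(\mathbf x,\mathbf x)\le1$, and let $\mathcal H_j$ be their Hilbert spaces. Labels lie in $\{-1,1\}$. The hinge loss is $\ell(z,y)=\max(0,1-yz)$, and $L_T(f)=\sum_{t=1}^T\ell(f(\mathbf x_t),y_t)$. Learner $j$ holds $f_j^t\in\mathcal H_j$, starting from zero. Fix a smoothing parameter $\delta\in[0,1)$. Round $t$ has three steps.

1. A possibly randomized **selector** chooses a probability vector $\mathbf q_t$. It may use the earlier sampled indices, the earlier labels, and the earlier predictions of all $m$ learners. It does not see the feature vectors.
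2. The stream supplies $(\mathbf x_t,y_t)$. An index $i_t$ is drawn, with fresh randomness, from $\mathbf p_t=(1-\delta)\mathbf q_t+\delta\mathbf 1/m$.
3. Learner $i_t$ processes the example. The other learners do not change.

A stream is **adaptive** if its example in round $t$ may depend on $i_1,\dots,i_{t-1}$ and on its own randomness.

The unweighted learner with step size $\lambda>0$ and threshold $\theta\ge0$ updates, when sampled, by

$$
f_j^{t+1}=f_j^t+\lambda\,I\big(y_tf_j^t(\mathbf x_t)\le\theta\big)\,y_t\kappa_j(\mathbf x_t,\cdot).\tag{1}
$$

For $\theta=0$ this is the Perceptron, and for $\theta=1$ it is gradient descent on the hinge loss. These are the predictor updates of Algorithms 2 and 1 of Yang et al. (2012) with the factor $1/p_j^t$ removed. The selector remains free to use importance weights in its own calculations.

Let $z_j^t=I(y_tf_j^t(\mathbf x_t)\le0)$ indicate a mistake, and define

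$$
\mathrm{Reg}_T(U)=\mathrm E\sum_{t=1}^T\sum_{j=1}^m q_j^tz_j^t-\min_{i\in[m]}\ \inf_{f\in\mathcal H_i,\ \|f\|\le U}\mathrm E\,L_T(f).
$$

For $\delta=0$, the first term counts the mistakes of the sampled predictors. For $\delta>0$, it is the quantity bounded in Theorem 3 of Yang et al. (2012). With weighted updates and tuned step sizes, that theorem gives

$$
\mathrm{Reg}_T(U)\le U\sqrt{mT/\delta}+\sqrt{2mT\ln m/(1-\delta)}.\tag{2}
$$

We check in the appendix that (2) holds for adaptive streams, so it can be compared directly with the next two theorems.

### A Lower Bound for Every Selector

**Theorem 1.** *Let $m\ge2$, $U\ge2$, $T\ge mU^2$ and $\delta\in[0,1)$. There are $m$ linear kernels, each on four features, with the following property. For every selector over the learners (1), with any $\lambda>0$ and $\theta\ge0$, some adaptive stream gives*

$$
\mathrm{Reg}_T(U)\ \ge\ \frac{1-\delta}{4500}\,(mU^2)^{1/4}T^{3/4}-\frac{U\sqrt{mT}}{10}.
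$$

The first term dominates once $T\ge CmU^2/(1-\delta)^4$ for an absolute constant $C$. We have not optimized the constants. Since the hinge loss is at least the mistake indicator, the bound also holds when the selector is charged hinge loss.

The construction uses the slack in the Perceptron's guarantee. After $n$ updates, its number of mistakes can differ from a comparator's loss on the same examples by about $U\sqrt n$, in either direction. The stream uses this slack to conceal the comparator's current performance until the learner has made about $U\sqrt n$ further updates.

A learner with $T/m$ updates therefore reveals only about $\sqrt{T/m}/U$ independent observations about its kernel. These cannot detect an advantage of order $(mU^2/T)^{1/4}$ per round. The comparator collects that advantage in all $T$ rounds, including those in which its learner is not sampled.

### An Algorithm and its Mistake Bound

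Algorithm 1 nearly attains the lower bound. It needs only the mistake indicator of the sampled Perceptron.

**Algorithm 1** Selection among Unweighted Perceptrons

1. **Input:** the kernels, $T$, $\delta$, and $\alpha\in(0,1/4]$.
2. **Initialization:** $f_j^1=0$, $\widehat L_j^1=0$ and $a_j^1=\alpha T/m$ for all $j$.
3. **For** $t=1,\dots,T$, perform steps 4 to 7.
4. Set $q_j^t=a_j^t/(\widehat L_j^t+\nu_t)$, where $\nu_t$ is the unique number for which these values are positive and sum to one.
5. Draw $i_t$ from $\mathbf p_t=(1-\delta)\mathbf q_t+\delta\mathbf 1/m$, and apply (1) with $\theta=0$ to learner $i_t$.
6. Set $\widehat z_j^t=z_j^tI(i_t=j)/p_j^t$ and $\widehat L_j^{t+1}=\widehat L_j^t+\widehat z_j^t$.
7. Set $a_j^{t+1}=a_j^t+\alpha z_j^tI(i_t=j)$.

Two steps need comment.

- **Step 4** follows the regularized leader with a logarithmic barrier. This makes $1/p_j^t$ increase slowly, and these increases govern the error caused by leaving the updates unweighted.
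- **Step 7** strengthens the barrier of a learner that has made many updates. Such a learner may have a larger norm, so its sampling probability must move more slowly. This step gives the dependence $m^{1/4}$.

**Theorem 2.** *Let $m\ge2$, $U\ge2$, $T\ge mU^2$ and $\delta\in[0,1)$, and set $\alpha=(mU^2/T)^{1/4}/(4\sqrt{\ln T})$. For all kernels with $\kappa_j(\mathbf x,\mathbf x)\le1$ and all adaptive streams, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T(U)\le\frac{11}{1-\delta}\,(mU^2)^{1/4}T^{3/4}\sqrt{\ln T}.
$$

Weighted predictor updates are thus unnecessary for an additive mistake bound. For fixed $\delta\in(0,1)$, their effect is to lower the exponent of $T$ from $3/4$ to $1/2$.

### Selection among Retrained Support Vector Machines

The proof of Theorem 2 uses a particular property of the Perceptron. An ordinary regret bound for each learner would not be enough. Consider the learner that refits a support vector machine to all the examples it has received:

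$$
f_j^t=\arg\min_{f\in\mathcal H_j}\ \frac{\sqrt T}{2}\|f\|^2+\sum_{s<t:\ i_s=j}\ell(f(\mathbf x_s),y_s).\tag{3}
$$

On every subsequence, its hinge regret against $f$ is at most $(\|f\|^2/2+1)\sqrt T$. This is the standard bound for following the regularized leader with 1-Lipschitz convex losses (Shalev-Shwartz 2012, Theorem 2.11).

Take $\delta=0$. Let $W_T=\sum_t\ell(f_{i_t}^t(\mathbf x_t),y_t)$ be the hinge loss of the sampled predictors. Let $L_U^*$ be the least value of $L_T(f)$ over all $i$ and all $f\in\mathcal H_i$ with $\|f\|\le U$.

**Theorem 3.** *Let $m\ge2$ and $\delta=0$, and let the learners be (3).*

*(a) The selector that samples a learner with the least loss accumulated on its own rounds satisfies $W_T\le mL_U^*+m(U^2/2+4)\sqrt T$ for every $U$ and every sequence.*

*(b) For every $c\in[0,m)$ there are $U>0$, $\beta>0$ and $m$ finite-dimensional linear kernels, all depending only on $c$ and $m$, with the following property. For every sufficiently large $T$ and every selector, some sequence fixed in advance gives*

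$$
\mathrm E\,W_T\ge cL_U^*+\beta T.
$$

The sequence first forces the selector to train the learners one after another, each on nearly all the examples of its own phase. It then reverses one concept for each learner. Only one learner can recover quickly, and until it does, its predictions are the same as those of the others.

## Conclusions

In the model studied here, the $O(\sqrt T)$ guarantee of OKS cannot be extended to unweighted learners by changing the selection rule. The optimal regret for Perceptrons on adaptive streams becomes $(mU^2)^{1/4}T^{3/4}$, up to $\sqrt{\ln T}$, and retrained support vector machines lose a factor of exactly $m$.

We leave open the logarithmic gap and the optimal Perceptron rate on sequences fixed in advance. Our lower bounds do not address selectors that inspect the features, discard updates or restart learners.

## Appendix

Both lower bounds use inputs $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(m)})$ with each part in a Euclidean unit ball, and the kernels $\kappa_j(\mathbf x,\mathbf x')=\langle\mathbf x^{(j)},\mathbf x'^{(j)}\rangle$. The labels are independent fair signs. We specify an example by its **views** $\xi_j^t=y_t\mathbf x_t^{(j)}$. A predictor in $\mathcal H_j$ with weight vector $u$ has margin $\langle u,\xi_j^t\rangle$.

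### Proof of Theorem 1

Set

$$
V=\lfloor U\rfloor-1,\qquad \Delta=\frac{1-\delta}{32},\qquad \varepsilon=\frac18\Big(\frac{mV^2}{T}\Big)^{1/4}.
$$

Then $V$ is a positive integer, $V\ge U/3$, $1+V^2\le U^2$ and $\varepsilon\le1/8$.

**The streams.** Each view lies in $\mathbb R^4$ and is either easy or hard. An easy view equals $e_1$. A hard view lies in the span of $e_2,e_3,e_4$ and will have margin zero for the current learner. A *hard update* of learner $j$ is a round in which $i_t=j$ and view $j$ is hard. Let $v_j$ be the sum of the views in its hard updates so far. The weight vector of learner $j$ is then $\lambda v_j$ plus a multiple of $e_1$.

Divide the hard updates of each learner into consecutive blocks, with $kV^2$ updates in block $k\ge1$. Give block $k$ of learner $j$ an independent random sign $\sigma_{j,k}$, and put $\sigma_{j,0}=0$. Under $P_0$ all these signs are fair. Under $P_i$, for $i\in[m]$, the signs of learner $i$ have mean $-\varepsilon$ and the others are fair.

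In round $t$, let $k=k_j(t)$ be the block that contains the next hard update of learner $j$. Using a fresh coin, make view $j$ hard with probability

$$
\mu_j^t=\frac1{2(1-\Delta\sigma_{j,k-1})}\in\Big[\frac{16}{33},\frac{16}{31}\Big],
$$

and let $\chi_j^t$ indicate this event. A hard view is a unit vector $\xi$ in the span of $e_2,e_3,e_4$ such that

$$
\langle\xi,v_j\rangle=0,\qquad \langle\xi,e_2\rangle=\frac{\sigma_{j,k-1}-\sigma_{j,k}}{4V}.\tag{4}
$$

Such a view is a mistake, so $z_j^t\ge\chi_j^t$. If learner $j$ is sampled, it updates for every $\theta\ge0$.

**Lemma 4.** *After $n$ hard updates, $\|v_j\|^2=n$ and $|\langle v_j,e_2\rangle|\le\frac34\sqrt n$, and a unit vector satisfying (4) exists.*

*Proof.* We use induction on $n$ and drop the index $j$. Each hard update adds a unit vector orthogonal to $v$, so $\|v\|^2=n$. At the end of block $k$,

$$
4V\langle v,e_2\rangle=V^2\sum_{l=1}^k l(\sigma_{l-1}-\sigma_l)=V^2\Big(\sum_{l=1}^{k-1}\sigma_l-k\sigma_k\Big).
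$$

Within a block, this quantity changes linearly with the number of updates. Hence $|\langle v,e_2\rangle|\le(2k-1)V/4$ throughout block $k$.

If $k\ge2$, then $n\ge V^2k(k-1)/2\ge V^2(2k-1)^2/9$, which gives the stated bound. In block 1 we have $n\le V^2$, so $|\langle v,e_2\rangle|=n/(4V)\le\sqrt n/4$.

The projection $v'$ of $v$ onto the plane spanned by $e_3,e_4$ therefore has norm at least $\sqrt{7n}/4$. Let $\gamma$ be the value prescribed for $\langle\xi,e_2\rangle$, so that $|\gamma|\le1/2$. We need a vector in that plane with norm $\sqrt{1-\gamma^2}$ whose inner product with $v'$ is $-\gamma\langle v,e_2\rangle$. It exists because

$$
|\gamma\langle v,e_2\rangle|\le\tfrac38\sqrt n\le\tfrac{\sqrt{21}}8\sqrt n\le\sqrt{1-\gamma^2}\,\|v'\|.\qquad\square
$$

**The comparators.** Let $r_0=1+8\delta/(1-\delta)$, so that $r_0\Delta\le1/4$. For $r\in\{1,r_0\}$, the vector $u_r=e_1+4rV\Delta e_2$ has norm at most $U$. Its margin is $1$ on an easy view and $r\Delta(\sigma_{j,k-1}-\sigma_{j,k})\le1/2$ on a hard view. The hinge loss of $u_1$ on view $j$ is thus

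$$
h_j^t=\chi_j^t\,(1-\Delta\sigma_{j,k-1}+\Delta\sigma_{j,k}),
$$

and the hinge loss of $u_{r_0}$ is $h_j^t-(r_0-1)(\chi_j^t-h_j^t)$.

At the end of the run, $\sum_{t:\,i_t=j}(\chi_j^t-h_j^t)=4V\Delta\langle v_j,e_2\rangle$. There are at most $T$ hard updates in total. Lemma 4 and the Cauchy–Schwarz inequality give

$$
\mathrm E\sum_{t,j}p_j^t(\chi_j^t-h_j^t)\ge-3V\Delta\sqrt{mT}.\tag{5}
$$

**What the selector knows.** Let $\mathcal G_t$ be generated by the selector's random seed, the labels, indices and indicators $\chi_j^s$ of the rounds $s<t$, and the signs of all blocks completed before round $t$.

A prediction on a hard view is zero. A prediction on an easy view is determined by the label and by the number of easy views that the learner has received. So $\mathbf q_t$ is $\mathcal G_t$-measurable, and so is $\mu_j^t$.

It follows that all the variables generating $\mathcal G_{T+1}$ can be simulated while drawing each sign only when its block is completed. Given $\mathcal G_t$, the sign of the current block therefore has its prior law and is independent of $\chi_j^t$. By the choice of $\mu_j^t$,

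$$
\mathrm E_i[h_j^t\mid\mathcal G_t]=\tfrac12-\varepsilon\Delta\mu_j^t\,I(j=i).\tag{6}
$$

Let $K_i$ be the number of blocks that learner $i$ completes, and let $n_i$ be its number of hard updates. Then $K_i\le\sqrt{2n_i}/V$, so $\frac1m\sum_iK_i\le\sqrt{2T/m}/V$. In the simulation, $P_0$ and $P_i$ differ only in the draws of these $K_i$ signs. By the chain rule, their restrictions to $\mathcal G_{T+1}$ satisfy

$$
\mathrm{KL}(P_0\|P_i)=-\tfrac12\ln(1-\varepsilon^2)\,\mathrm E_0K_i\le\varepsilon^2\,\mathrm E_0K_i.
$$

Pinsker's and Jensen's inequalities now give

$$
\frac1m\sum_{i=1}^m\mathrm E_i\Big[\frac1T\sum_tq_i^t\Big]\le\frac1m+\varepsilon\Big(\frac{T}{mV^2}\Big)^{1/4}\le\frac58.\tag{7}
$$

**The regret.** Let $R_i$ be the value of $\mathrm{Reg}_T(U)$ under $P_i$. The least expected loss of a comparator is at most any weighted average of expected comparator losses. Put weight $7/8$ on $u_1$ in view $i$, and weight $1/(8m)$ on $u_{r_0}$ in each of the $m$ views. Since $(r_0-1)/8=\delta/(1-\delta)$,

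$$
\begin{aligned}
R_i&\ge\mathrm E_i\sum_t\Big[\sum_jq_j^t\chi_j^t+\frac{\delta}{(1-\delta)m}\sum_j(\chi_j^t-h_j^t)-\frac78h_i^t-\frac1{8m}\sum_jh_j^t\Big]\\
&=\mathrm E_i\sum_t\Big[\sum_jq_j^th_j^t-\frac78h_i^t-\frac1{8m}\sum_jh_j^t\Big]+\frac1{1-\delta}\,\mathrm E_i\sum_{t,j}p_j^t(\chi_j^t-h_j^t)\\
&\ge\varepsilon\Delta\,\mathrm E_i\sum_t\mu_i^t\Big(\frac78-q_i^t\Big)-\frac3{32}V\sqrt{mT}.
\end{aligned}
$$

The equality uses the definition of $\mathbf p_t$, and the last line uses (5) and (6). Average over $i$, and apply (7) and the bounds on $\mu_i^t$. Since $\frac78\cdot\frac{16}{33}-\frac58\cdot\frac{16}{31}>\frac1{10}$,

$$
\max_iR_i\ge\frac{\varepsilon\Delta T}{10}-\frac3{32}V\sqrt{mT}=\frac{1-\delta}{2560}(mV^2)^{1/4}T^{3/4}-\frac3{32}V\sqrt{mT}.
$$

The theorem follows from $U/3\le V\le U$. $\square$

### Proof of Theorem 2

Write $S=(mU^2)^{1/4}T^{3/4}$ and $a_0=\alpha T/m$. The assumptions give $\alpha\le1/4$. If $a_0<1$, then $(T/m)^{1/4}<4\sqrt{\ln T}$, and the claimed bound exceeds $T$. We may therefore assume $a_0\ge1$.

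The Perceptron's mistakes do not depend on $\lambda$, so take $\lambda=1$. Throughout the run, $a_j^t\ge a_0$ and $\sum_ja_j^t\le2\alpha T=2ma_0$. Define $\mathbf q_{T+1}$ and $\mathbf p_{T+1}$ by the same formulas as in the other rounds. Fix $i$ and $f\in\mathcal H_i$ with $\|f\|\le U$. Put $Z_j=\mathrm E\sum_tz_j^t=\mathrm E\widehat L_j^{T+1}$, so that $Z_j\le T$.

**Comparison with learner $i$.** The vector $\mathbf q_t$ minimizes

$$
\Phi_t(\mathbf q)=\sum_j\big(\widehat L_j^tq_j+a_j^t\ln(1/q_j)\big)
$$

over the simplex. Indeed, $\Phi_t(\mathbf q)-\Phi_t(\mathbf q_t)=\sum_ja_j^t\varphi(q_j/q_j^t)$, where $\varphi(x)=x-1-\ln x\ge0$.

Let $g_t=q_{i_t}^t\widehat z_{i_t}^t$ and $a=a_{i_t}^t$. Since $\Phi_{t+1}(\mathbf q)\ge\Phi_t(\mathbf q)+\widehat z_{i_t}^tq_{i_t}$,

$$
\Phi_{t+1}(\mathbf q_{t+1})-\Phi_t(\mathbf q_t)\ge\min_{x>0}\{a\varphi(x)+g_tx\}=a\ln\Big(1+\frac{g_t}a\Big)\ge g_t-\frac{g_t^2}{2a_0}.
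$$

We have $0\le g_t\le1/(1-\delta)$ and $\mathrm Eg_t=\mathrm E\sum_jq_j^tz_j^t\le1$. Sum over $t$, use $\Phi_1\ge0$, and bound the minimum of $\Phi_{T+1}$ by its value at $(1-m/T)e_i+\mathbf 1/T$. This gives

$$
\mathrm E\sum_{t,j}q_j^tz_j^t\le Z_i+m+2\alpha T\ln T+\frac m{2\alpha(1-\delta)}.\tag{8}
$$

**Movement of the probabilities.** We claim that $\nu_{t+1}\le\nu_t+1$. Nothing changes in a round without a mistake, so suppose that learner $j=i_t$ errs. Drop the time index, and put $d_l=\widehat L_l+\nu=a_l/q_l$ and $A=\sum_la_l$. Jensen's inequality for the concave function $x/(1+x)$ gives

$$
\sum_l\frac{a_l}{d_l+1}=\sum_la_l\frac{q_l/a_l}{1+q_l/a_l}\le\frac A{A+1}\le1-\frac1{3ma_0}.
$$

The $j$th term, $s=a_j/(d_j+1)$, is at least $q_j/2$ because $d_j\ge1$. The update replaces it by $(a_j+\alpha)/(d_j+1+1/p_j)$, which lies between $s$ and $\alpha p_j$.

If $\alpha p_j\le s$, the term does not increase. Otherwise $q_j<2\alpha p_j\le p_j/2$, and $p_j\le q_j+1/m$ implies $p_j\le2/m$. The increase is then at most

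$$
\frac{\alpha}{d_j+1}=\frac{\alpha s}{a_j}\le\frac{\alpha^2p_j}{a_0}\le\frac1{8ma_0}.
$$

In both cases $\sum_la_l^{t+1}/(\widehat L_l^{t+1}+\nu_t+1)\le1$. The sum in Step 4 decreases in $\nu$, so the claim follows.

Consequently $1/q_i^{t+1}-1/q_i^t\le(\widehat z_i^t+1)/a_i^{t+1}$. The quantity $\rho_t=1/p_i^t$ is an increasing function of $1/q_i^t$ with slope at most $1/(1-\delta)$. Hence

$$
\rho_{t+1}-\rho_t\le\frac{\widehat z_i^t+1}{(1-\delta)\,a_i^{t+1}}.\tag{9}
$$

**Comparison with $f$.** Let $b_t=\langle f,f_i^t\rangle$. We have $z_i^t\le\ell(f(\mathbf x_t),y_t)+z_i^ty_tf(\mathbf x_t)$ and $b_{t+1}-b_t=I(i_t=i)z_i^ty_tf(\mathbf x_t)$. Therefore

$$
Z_i\le\mathrm EL_T(f)+\mathrm E\sum_t\rho_t(b_{t+1}-b_t).
$$

Each Perceptron update increases the squared norm by at most one. If learner $i$ has made $n$ updates before round $t$, then

$$
|b_t|\le U\sqrt n\le\frac U2\sqrt{\frac mT}\Big(\frac Tm+n\Big)=\omega a_i^t,\qquad\text{where }\ \omega=\frac{U\sqrt{m/T}}{2\alpha}.
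$$

Thus $c_t=\omega a_i^t-b_t$ lies in $[0,2\omega a_i^t]$. Summation by parts gives

$$
\sum_t\rho_t(b_{t+1}-b_t)=\omega\alpha\sum_t\widehat z_i^t+\rho_1c_1-\rho_{T+1}c_{T+1}+\sum_tc_{t+1}(\rho_{t+1}-\rho_t).
$$

Here $\rho_1c_1=\omega\alpha T$. By (9), the expectation of the right side is at most $2\omega\alpha T+4\omega T/(1-\delta)$. Together with (8), this yields

$$
\mathrm{Reg}_T(U)\le m+U\sqrt{mT}+2\alpha T\ln T+\frac{m/2+2U\sqrt{mT}}{\alpha(1-\delta)}.
$$

Finally, $4m\le U\sqrt{mT}=S^2/T\le S$ and $\alpha=S/(4T\sqrt{\ln T})$. The right side is at most $(1.25+0.5+8.5)S\sqrt{\ln T}/(1-\delta)$. $\square$

### Proof of Theorem 3

**Part (a).** The learner of the best kernel never accumulates more loss than $L_U^*+(U^2/2+1)\sqrt T$. A learner is sampled only when its accumulated loss is the smallest, so it can exceed this amount by at most one round's loss. Comparing (3) with $f=0$ gives $\|f_j^t\|^2\le2\sqrt T$. One round therefore costs at most $1+\sqrt2\,T^{1/4}\le3\sqrt T$. Summing over the learners proves (a).

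**Part (b).** Choose an integer $J\ge2$ with

$$
m(J-1)^2/J>c(J+1).\tag{10}
$$

The views lie in $\mathbb R^{J+1}$, with basis $e_0,\dots,e_J$, and $U=\sqrt{J+1}$. Put

$$
s=\frac{J(J+1)}2+mJ+1,\qquad D=\Big\lfloor\frac T{m(s+J)}\Big\rfloor.
$$

Take $T$ large enough that $D\ge2\sqrt T$ and $T\le C_0D$, where $C_0=2m(s+J)$. Let $\gamma\in(0,1/2]$ be a small constant, to be chosen last, and set $\beta=\gamma^{m+1}$.

Suppose that some selector has $\mathrm EW_T\le cL_U^*+\beta T$ on every fixed sequence. By averaging, the same inequality holds in expectation for a random sequence drawn independently of the selector.

Every view below is $0$ or $\pm e_k$, so (3) separates over coordinates. If a learner has received $e_k$ a total of $N_+$ times and $-e_k$ a total of $N_-$ times, its $k$th coordinate is $(N_+-N_-)/\sqrt T$ clipped to $[-1,1]$.

*Training phases.* The sequence begins with $m$ phases of $sD$ rounds each. In phase $j$, view $j$ shows $e_k$ exactly $kD$ times for each $k\in[J]$, and shows $e_0$ in the remaining $(mJ+1)D$ rounds. Independently in each round of phase $j$, all the other views equal $0$ with probability $\varepsilon_j=\gamma^{m+1-j}$, and otherwise they equal $e_0$.

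Let $X_j$ count the rounds of phase $j$ in which $i_t\ne j$. A zero view has hinge loss one, so the selector's expected loss in phase $j$ is at least $\varepsilon_j\mathrm EX_j$.

Consider the sequence that follows this construction through phase $j$ and then shows $e_0$ in every view. On it, the all-ones comparator in view $j$ has expected loss $sD\sum_{l<j}\varepsilon_l\le2\gamma\varepsilon_jsD$. The assumed guarantee gives

$$
\varepsilon_j\mathrm EX_j\le2c\gamma\varepsilon_jsD+\beta T\le3\gamma\varepsilon_jT.
$$

The law of $X_j$ does not depend on what follows phase $j$. So when all $m$ phases are played, Markov's inequality shows that the event $\mathcal E=\{\sum_jX_j\le D/2\}$ has probability at least $1-6mC_0\gamma$.

*Reversal phase.* For $(i,k)\in[m]\times[J]$, continuation $(i,k)$ consists of $mJD$ rounds in which view $i$ is $-e_k$ and every other view is $-e_0$. Any rounds left after that show $e_0$ in all views.

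Take the all-ones comparator in view $i$ and reverse its $k$th coordinate. It loses $2kD$ in phase $i$, at most $\gamma T$ in expectation on zero views, and nothing elsewhere. Averaged over the $mJ$ continuations, the assumed guarantee is therefore

$$
\operatorname*{avg}_{i,k}\ \mathrm EW_T\le c(J+1)D+(m+1)C_0\gamma D.\tag{11}
$$

On $\mathcal E$, every learner $j\ne i$ has $N_+-N_-\ge D/2\ge\sqrt T$ in coordinate $0$ throughout the reversal phase. Its margin is always $-1$. The same holds for learner $i$ in coordinate $k$, as long as it has been sampled at most $(k-1)D$ times in this phase.

Condition on a history in $\mathcal E$, on the remaining labels, and on all the randomness used for selecting and sampling. Consider the fictitious reversal phase in which all reported margins are $-1$. Let $\tau_{i,k}$ be the round of this phase in which learner $i$ is sampled for the $(k-1)D$th time. Put $\tau_{i,k}=mJD$ if there is no such round, and put $\tau_{i,1}=0$. The real run under continuation $(i,k)$ agrees with the fictitious run for $\tau_{i,k}$ rounds, and it loses $2$ in each of them.

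Among the $m(J-1)$ numbers $\tau_{i,k}$ with $k\ge2$, the $r$th smallest is at least $rD$, because reaching $r$ of these sampling counts takes at least $rD$ rounds. Their sum is at least $m^2(J-1)^2D/2$. Hence

$$
\operatorname*{avg}_{i,k}\ \mathrm EW_T\ge(1-6mC_0\gamma)\,\frac{m(J-1)^2}{J}\,D.
$$

By (10), this contradicts (11) when $\gamma$ is small enough in terms of $c$ and $m$. $\square$

### The Weighted Bound on Adaptive Streams

For completeness, we verify (2) by the argument of Yang et al. (2012). Their update is $f_i^{t+1}=f_i^t+\lambda\widehat z_i^ty_t\kappa_i(\mathbf x_t,\cdot)$. It satisfies

$$
\|f_i^{t+1}-f\|^2\le\|f_i^t-f\|^2-2\lambda\widehat z_i^ty_tf(\mathbf x_t)+\lambda^2(\widehat z_i^t)^2.
$$

Exponential weights with rate $\eta$ satisfy

$$
\sum_{t,j}q_j^t\widehat z_j^t\le\sum_t\widehat z_i^t+\frac{\ln m}\eta+\frac\eta2\sum_{t,j}q_j^t(\widehat z_j^t)^2.
$$

Both inequalities hold on every run. Given the past and the current example, $\widehat z_j^t$ has mean $z_j^t$ and second moment at most $1/p_j^t$, whether or not the stream is adaptive. Using $z_i^t\le\ell(f(\mathbf x_t),y_t)+z_i^ty_tf(\mathbf x_t)$ and taking expectations gives

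$$
\mathrm{Reg}_T(U)\le\frac{U^2}{2\lambda}+\frac{\lambda mT}{2\delta}+\frac{\ln m}\eta+\frac{\eta mT}{2(1-\delta)}.
$$

Optimizing over $\lambda$ and $\eta$ yields (2).
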